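# On the Complexity of the Minty Vector Variational Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how hard it is to decide whether a Minty Vector Variational Inequality with an affine operator has a solution, and whether it has the same solutions as the Stampacchia inequality under the Pareto order. On compact sets defined by convex quadratic constraints with a Slater point, both questions are complete for the second level of the real polynomial hierarchy as soon as there are two criteria. With one criterion they lie in the first level. For monotone affine operators on polyhedra, the two questions are NP-complete and coNP-complete for each fixed number of criteria greater than one, and $\exists\mathbb R$-complete and $\forall\mathbb R$-complete when this number is part of the input. We also show that every compact semialgebraic set is homeomorphic to the Minty solution set of the Jacobian of two quadratic functions on a compact convex set.

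**Key Words.** Vector Variational Inequalities, Minty lemma, generalized systems, computational complexity, theory of the reals.

## 1 Introduction

Let $K\subseteq\mathbb R^n$ be closed and convex, and let $F:K\to\mathbb R^{\ell\times n}$ have rows $F_1,\dots,F_\ell$, called criteria. Let $C$ be either $\mathbb R^\ell_+$ (the *closed cone*) or $\operatorname{int}\mathbb R^\ell_+$ (the *open cone*). A point $y\in K$ solves the Minty Vector Variational Inequality ($MVVI$) [8] iff the system

$$F(x)(y-x)\in C\setminus\{0\},\qquad x\in K, \tag{1.1}$$

is impossible. It solves the Stampacchia inequality ($VVI$) [7] iff the same holds with $F(y)$ in place of $F(x)$. We denote the two solution sets by $\mathcal M$ and $\mathcal S$.

For $\ell=1$ the set $\mathcal M$ is convex, and Minty's lemma gives $\mathcal M=\mathcal S$ for continuous monotone operators. With two criteria and the closed cone the lemma fails, even for affine operators [8]. Mastroeni [10] treated (1.1) as a generalized system and applied Lagrange multipliers to it. He obtained regularity conditions that restore the equivalence, and a gap function when the left-hand side of (1.1) is concave in $x$. His conditions are only sufficient. One would like exact conditions, of the same kind, for the two basic questions:

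- *Existence:* is $\mathcal M\ne\emptyset$?
- *Equivalence:* is $\mathcal M=\mathcal S$?

We classify the complexity of these questions for affine $F$ with rational data. In the table, the results on existence hold for both cones, and those on equivalence concern the closed cone.

| Data | Criteria | Existence | Equivalence |
|---|---|---|---|
| $K$ compact, convex quadratic constraints, Slater point | $\ell=1$ | $\forall\mathbb R$-complete | in $\forall\mathbb R$ |
| | fixed $\ell\ge2$ | $\exists\forall\mathbb R$-complete | $\forall\exists\mathbb R$-complete |
| $K$ a polytope | fixed $\ell\ge2$ | $\Sigma_2^p$-hard | $\Pi_2^p$-hard |
| | $\ell$ in the input | $\exists\forall\mathbb R$-complete | $\forall\exists\mathbb R$-complete |
| $K$ a polyhedron, each $F_i$ monotone | $\ell=1$ (classical [6]) | polynomial | always true |
| | fixed $\ell\ge2$ | NP-complete | coNP-complete |
| | $\ell$ in the input | $\exists\mathbb R$-complete | $\forall\mathbb R$-complete |

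The second line is the main result. It implies that, unless $\exists\mathbb R=\forall\mathbb R$, neither question can be reduced in polynomial time to the possibility or the impossibility of a polynomial system, such as a Kuhn–Tucker system or a constraint qualification. The last two lines show that both questions remain hard under the concavity hypothesis of [10].

The closest earlier result that we know is scalar. Anagnostides, Farina, Sandholm and Zhang [1] proved that an approximate version of the existence problem for $\ell=1$ is coNP-complete. Their upper bound uses convex duality to remove one of the two quantifiers in "there is $y$ such that for all $x$". Our results show that a second criterion restores the full strength of both. For the structure of the solution sets of monotone affine $VVI$ we refer to [18]. Our reductions start from complete problems of Schaefer and Štefankovič [15].

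In Sect. 2 we state the decision problems and prove the upper bounds. In Sect. 3 we reverse the approach of [10] and represent generalized systems as Minty inequalities. Sect. 4 contains the main theorems, and Sect. 5 treats monotone operators.

Inequalities between vectors are componentwise, $\mathbf 1:=(1,\dots,1)$, and $\Delta$ is the unit simplex. We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean scalar product and norm, and $F_\mu:=\sum_i\mu_iF_i$. For both cones, $C\setminus\{0\}$ contains no vector $v\le0$, and with any vector it contains all larger ones. We shall also use the following consequence of the continuity of $F$:

$$F(y)(y-x)>0\ \text{ for some }x\in K\quad\Longrightarrow\quad y\notin\mathcal S\cup\mathcal M. \tag{1.2}$$

Indeed, the points of the segment $(y,x]$ that are close to $y$ satisfy (1.1).

## 2 Decision problems for Vector Variational Inequalities

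All data are rational unless otherwise stated, and reductions are polynomial-time many-one reductions. The class $\exists\mathbb R$ consists of the problems reducible to the truth of a sentence $\exists u\,\Phi(u)$, where $u$ is a real vector and $\Phi$ is a Boolean combination of polynomial inequalities. Sentences $\exists u\,\forall z\,\Phi(u,z)$ define $\exists\forall\mathbb R$ in the same way. The complementary classes are $\forall\mathbb R$ and $\forall\exists\mathbb R$. One has $\mathrm{NP}\subseteq\exists\mathbb R$ and $\Sigma_2^p\subseteq\exists\forall\mathbb R$.

By [15], the classes $\exists\mathbb R$ and $\forall\exists\mathbb R$ do not change if the variables range over $[0,1]$ and $\Phi$ is built from non-strict inequalities by conjunctions and disjunctions. Consequently it is $\forall\exists\mathbb R$-complete to decide

$$\forall a\in[0,1]^n\quad\exists w\in[0,1]^m:\qquad h(a,w)=0, \tag{2.1}$$

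where $h=(h_1,\dots,h_\nu)$ has degree at most two. For $n=0$ the problem is $\exists\mathbb R$-complete.

To reach the form (2.1), replace conjunctions and disjunctions by minima and maxima. Then introduce a variable for each intermediate value and a slack variable for each inequality. For instance, $v=\max(v_1,v_2)$ means $v\ge v_1$, $v\ge v_2$ and $(v-v_1)(v-v_2)=0$. The new variables have bounds of polynomial bit length and can be rescaled to $[0,1]$.

The following separation argument is standard, as is its later combination with repeated squaring; compare [9, 15].

**Lemma 1.** Let

$$\gamma:=\max_a\ \min_{c,w}\ \big(|a-c|^2+|h(c,w)|^2\big),$$

with all variables in $[0,1]$. If (2.1) is true, then $\gamma=0$. If it is false, then $\gamma>(\nu+1)2^{-2^N}$, where $N$ is a fixed polynomial in the length of (2.1).

**Proof.** By compactness, $\gamma=0$ iff (2.1) is true. The half-line $(-\infty,\gamma]$ is defined by a formula of degree at most four with two blocks of quantifiers. Quantifier elimination [2, Theorem 14.16] describes it by univariate integer polynomials whose degrees and coefficient bit lengths are at most exponential in a polynomial of the input length. The endpoint $\gamma$ is a root of a nonzero one among them. Cauchy's lower bound for nonzero roots gives the claim. □

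**Definition 1.** A *bounded instance* consists of an affine operator $F$, a set $K=\{x:g(x)\ge0\}$ and a Slater point $\bar x$, that is, a point with $g(\bar x)>0$. The components of $g$ are concave polynomials of degree at most two, and the constraints include $0\le x\le\mathbf 1$. The instance is *polyhedral* if $g$ is affine.

**Proposition 1.** For bounded instances, existence is in $\exists\forall\mathbb R$ and equivalence is in $\forall\exists\mathbb R$. If $\ell=1$, both are in $\forall\mathbb R$.

**Proof.** The conditions $y\in\mathcal M$ and $y\in\mathcal S$ are universal formulas, which gives the first assertion.

Let $\ell=1$. Then $\mathcal M$ is the intersection of the compact convex sets $\{y\in K:\langle F(x),y-x\rangle\le0\}$, $x\in K$. By Helly's theorem and the minimax theorem, it is empty iff there are $x^0,\dots,x^n\in K$ and $\alpha\in\Delta$ with

$$\min_{y\in K}\sum_k\alpha_k\langle F(x^k),y-x^k\rangle>0 .$$

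This is the kind of certificate used in [1]. By Slater's condition, the minimum points are the solutions of a Kuhn–Tucker system. Hence $\mathcal M=\emptyset$ is an existential sentence.

By (1.2), $\mathcal M\subseteq\mathcal S$. The set $\mathcal S$ is described by a Kuhn–Tucker system, so $\mathcal S\setminus\mathcal M\ne\emptyset$ is existential too. □

## 3 Generalized systems as Minty Vector Variational Inequalities

Let $U$ be a unit cube. We consider generalized systems in the unknown $z$, with parameter $u\in U$:

$$P(u,z)\in C\setminus\{0\},\qquad z\in Z. \tag{3.1}$$

**Definition 2.** The system (3.1) is *admissible* iff:

i) $Z\subseteq[0,1]^m$ contains $0$ and is given as in Definition 1, with a Slater point ($m=0$ is allowed);

ii) $P_i(u,z)=Q_i(z)+\langle\beta_i(z),u\rangle$ for $i=1,\dots,\ell$, where $Q_i$ has degree at most two and $\beta_i$ is affine;

iii) a vertex $\bar u$ of $U$ is given such that $\langle\beta_i(z),u-\bar u\rangle\ge0$ for all $i$, all $z\in[0,1]^m$ and all $u\in U$.

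Condition iii) says that each coordinate of $u$ acts with the same fixed sign in all the components of $P$.

For a finite family $(P^j,Z^j)$, $j=1,\dots,J$, of admissible systems, the *impossibility set* is

$$R:=\{u\in U:\ \text{all the systems are impossible}\}.$$

The family is *polyhedral* if every $Z^j$ is a unit cube. Repeating components does not change $R$, so $\ell$ can always be increased.

**Proposition 2.** From a family of admissible systems one can construct in polynomial time a bounded instance, with the same $\ell$, such that $F$ is the Jacobian of a quadratic map and

$$\mathcal S=U\times\{0\},\qquad \mathcal M=R\times\{0\}.$$

The instance is polyhedral if the family is.

**Proof.** To the $j$-th system we assign the variables $\xi^j=(t_j,r_j,z^j)$. Let $K$ be the set of all $(u,\xi^1,\dots,\xi^J)$ with coordinates in $[0,1]$ such that

$$z^j\in Z^j,\qquad z^j\le t_j\mathbf 1,\qquad r_j\le t_j\quad(j=1,\dots,J),\qquad \sum_jt_j\le1 .$$

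A Slater point is given by $u=\frac12\mathbf 1$, $t_j=1/(J+2)$, $r_j=t_j/2$ and $z^j=t_j\bar z^j$, where $\bar z^j$ is the Slater point of $Z^j$.

Let $B\ge1$ bound the sum of the absolute values of the coefficients of each $P^j_i$, and put $\kappa:=4B$. Fix $j$ and omit it from the notation. Split $Q_i=Q_i^0+Q_i^1+Q_i^2$ into homogeneous parts. Let $\beta_i(t,z)$ be the linear map that equals $t\beta_i(z/t)$ for $t>0$. Define

$$\chi_i(u,\xi):=\langle\beta_i(t,z),u-2\bar u\rangle-tQ_i^0-Q_i^1(z)-\tfrac12Q_i^2(z)+\kappa(4t-2t^2+2rt-3r).$$

We take $\phi_i:=\sum_j\chi_i^j(u,\xi^j)$ and $F_i:=\nabla\phi_i$. Note that

$$\langle\nabla_\xi\chi_i,\xi\rangle=\Big[\langle\beta_i(t,z),u-2\bar u\rangle-tQ_i^0-Q_i^1(z)-Q_i^2(z)\Big]+\kappa\big(4t(1-t)+4rt-3r\big). \tag{3.2}$$

Since $0\le z\le t\mathbf 1$, the square bracket has absolute value at most $2Bt$.

*Points with some $t_j>0$.* If $r_j<t_j$, we can increase $r_j$, and $\partial\phi_i/\partial r_j=\kappa(2t_j-3)<0$ for every $i$. If $r_j=t_j$, we can replace $\xi^j$ by $0$. In this case (3.2) is at least $(\kappa-2B)t_j>0$ for every $i$. Thus in both cases there is a feasible direction along which all the $\phi_i$ have negative derivative. By (1.2), the point is in neither $\mathcal S$ nor $\mathcal M$.

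*The Stampacchia inequality at $y=(u,0)$.* Let $x=(u',\xi^1,\dots,\xi^J)\in K$. The $u$-component of $F_i(y)$ vanishes, and

$$\langle F_i(y),x-y\rangle\ge\sum_j\big(\kappa(4t_j-3r_j)-2Bt_j\big)\ge0 . \tag{3.3}$$

Hence $y\in\mathcal S$.

*The Minty inequality at $y=(u,0)$.* By (3.2), the contribution of one system to $\langle F_i(x),y-x\rangle$ is

$$P_i(u,z)-(1-t)P_i(u,0)-2\langle\beta_i(t,z),u'-\bar u\rangle-\kappa\big(4t(1-t)+4rt-3r\big). \tag{3.4}$$

By iii), $\langle\beta_i(t,z),u'-\bar u\rangle\ge0$. Since $r\le t$, we also have

$$4t(1-t)+4rt-3r=(4t-3r)(1-t)+rt\ge t(1-t).$$

Therefore (3.4) is at most

$$P_i(u,z)-(1-t)P_i(u,0)-4Bt(1-t).$$

If $t\le\frac12$, this is nonpositive, because $|P_i(u,z)-(1-t)P_i(u,0)|\le Bt$. If $t>\frac12$, it is at most $P_i(u,z)-(1-t)$, because $|P_i(u,0)|\le B$. At most one $t_j$ exceeds $\frac12$. So for every $x\in K$,

$$F(x)(y-x)\le0\qquad\text{or}\qquad F(x)(y-x)\le P^j(u,z^j)-(1-t_j)\mathbf 1\ \text{ for some }j. \tag{3.5}$$

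It follows that $u\in R$ implies $y\in\mathcal M$.

Conversely, suppose that $z$ solves the $j$-th system. Take $u'=\bar u^j$, $\xi^j=(1,0,z)$, and $\xi^k=0$ for $k\ne j$. Then (3.4) gives $F(x)(y-x)=P^j(u,z)$, so $y\notin\mathcal M$. □

**Remark 1.** For a quadratic map $\phi$ with Jacobian $F$, and $x':=(x+y)/2$, we have $\phi(y)-\phi(x)=2F(x')(y-x')$. Thus, for the instances just constructed, $MVVI$ is a sufficient condition for $y$ to be a $C$-minimum point of $\phi$ on $K$, as in the variational principle of [8].

We now show that two components suffice to express arbitrary polynomial conditions. A *squaring program* has variables $z_1,\dots,z_m$. The first ones are inputs in $[0,1]$. Each of the others is defined by $z_k=L_k(z)^2$, where $L_k$ is a linear form in the preceding variables whose coefficients have absolute sum at most $1$. The program *computes* a given affine function of its variables.

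By the identity $4LL'=(L+L')^2-(L-L')^2$, every polynomial in the inputs is computed by such a program. For fixed degree the program has polynomial size. Moreover, for an input $e$, the power $(e/2)^{2^N}$ is computed in $N$ steps.

**Lemma 2.** Let a squaring program compute $\theta$. One can construct in polynomial time a set $Z$ satisfying i) of Definition 2 and a quadratic function $\Theta$ with the following property. For each value $v$ of the inputs, the maximum of $\Theta$ over the points of $Z$ with inputs $v$ equals $\theta(v)$.

**Proof.** Let $k$ range over the indices that are not inputs, and put

$$Z:=\{z\in[0,1]^m:\ z_k\ge L_k(z)^2\ \ \forall k\},\qquad \rho(z):=\sum_k\big(z_k-L_k(z)^2\big).$$

Then $0\in Z$, and $\frac12\mathbf 1$ is a Slater point. Given $z\in Z$, let $\hat z\in Z$ be the exact evaluation of the program on the same inputs. We have

$$|z_k-\hat z_k|\le \big(z_k-L_k(z)^2\big)+2\max_{i<k}|z_i-\hat z_i|,$$

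so $\max_k|z_k-\hat z_k|\le2^m\rho(z)$.

Let $A$ be the affine function computed by the program, and let $\Lambda$ be $2^m$ times the absolute sum of its coefficients. Then $\Theta:=A-\Lambda\rho$ satisfies $\Theta(z)\le A(\hat z)=\Theta(\hat z)$. □

From now on $u=(a,b)\in[0,1]^n\times[0,1]^n$, and

$$\varepsilon_k(u):=2b_k-a_k^2-a_k,\qquad k=1,\dots,n.$$

For each $k$, consider the system in the unknown $z\in[0,1]$ with components

$$\begin{aligned}
P_1&=2b_k-za_k-z&&=\varepsilon_k+(a_k-z)(a_k+1),\\
P_2&=2b_k-(3+z)a_k+2z&&=\varepsilon_k+(a_k-z)(a_k-2).
\end{aligned} \tag{3.6}$$

It is admissible, since both components are nonincreasing in $a_k$ and increasing in $b_k$. The two products on the right have opposite signs, unless $z=a_k$, when both vanish. Hence, for either cone, *the system (3.6) is possible iff $\varepsilon_k>0$*.

We shall also use, for $c\in[0,1]^n$, the function

$$D(u,c):=\sum_k\big(2b_k-(1+2c_k)a_k+c_k^2\big)=|a-c|^2+\sum_k\varepsilon_k(u).$$

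It is affine in $u$, decreasing in $a$ and increasing in $b$.

**Proposition 3.** Let finitely many polynomials $\theta_j(c,v)$, $c\in[0,1]^n$, be computed by squaring programs, and let

$$E:=\{a\in[0,1]^n:\ \theta_j(c,v)\le|a-c|^2\ \text{ for all }j\text{ and all inputs }c,v\}.$$

One can construct in polynomial time a family of admissible systems with $\ell=2$ such that, for either cone,

$$R=\{(a,b):\ a\in E,\ \ b_k=(a_k^2+a_k)/2,\ k=1,\dots,n\}.$$

**Proof.** Add the polynomial $\theta_0:=0$, which does not change $E$. Take the $n$ systems (3.6). For each $j$, take also the system

$$P_1=P_2=\Theta_j(z)-D(u,c),\qquad z\in Z^j,$$

where $\Theta_j$ and $Z^j$ come from Lemma 2, and $c$ is part of $z$. These systems are admissible. A parameter $u$ belongs to $R$ iff every $\varepsilon_k\le0$ and

$$\theta_j(c,v)\le|a-c|^2+\sum_k\varepsilon_k\qquad\text{for all }j,c,v.$$

The choice $j=0$, $c=a$ forces every $\varepsilon_k$ to vanish. The remaining condition is $a\in E$. □

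**Theorem 1.** Let $E\subseteq[0,1]^n$ be a compact semialgebraic set. There are two quadratic functions and a compact convex set $K$, defined by convex quadratic constraints with real coefficients, with the following property. If $F$ is the Jacobian of the two functions, then, for either cone, a coordinate projection maps $\mathcal M$ homeomorphically onto $E$.

**Proof.** The open semialgebraic set $\mathbb R^n\setminus E$ is a finite union of sets $O=\{p_1>0,\dots,p_k>0\}$ with polynomial $p_i$ [4, Theorem 2.7.2]. Rescale the $p_i$ so that, on the cube, they are bounded by $1$ and have Lipschitz constant at most $1$. To $O$ we associate

$$\theta(c,w,e):=e^2-\sum_i\big(p_i(c)-2e-w_i\big)^2 .$$

Let $a\in[0,1]^n$. If $\theta(c,w,e)>|a-c|^2$, then $|a-c|<e$ and $p_i(c)>e$ for all $i$, so $a\in O$. Conversely, if $a\in O$, this inequality holds with $c=a$, a small $e>0$ and $w_i=p_i(a)-2e$.

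Hence these polynomials define the given set $E$ in Proposition 3. The constructions of Propositions 2 and 3 apply also to real coefficients and give the result. □

## 4 Existence of solutions and equivalence with the Stampacchia inequality

**Proposition 4.** For either cone, deciding whether a family of admissible systems has $R\ne\emptyset$ is:

1. $\forall\mathbb R$-hard for $\ell=1$;
2. $\exists\forall\mathbb R$-hard for $\ell=2$;
3. $\exists\forall\mathbb R$-hard for polyhedral families, when $\ell$ is part of the input;
4. $\Sigma_2^p$-hard for polyhedral families with $\ell=2$.

**Proof.** *1 and 2.* Given (2.1), take $\gamma$ and $N$ from Lemma 1, and put

$$\theta(c,w,e):=(e/2)^{2^N}-|h(c,w)|^2 .$$

This polynomial has a squaring program of polynomial size. The set $E$ of Proposition 3 is nonempty iff $\gamma\ge2^{-2^N}$, that is, iff (2.1) is false. This proves 2.

If $n=0$, use the single scalar system $\Theta(z)>0$, $z\in Z$, given by Lemma 2, with a dummy parameter. It is impossible iff (2.1) is false. This proves 1.

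*3.* Take the systems (3.6) and one further system. Its unknowns $c,w,e_0,\dots,e_N$ range over a unit cube, and its components are

$$e_N-D(u,c),\qquad e_N\pm h_i(c,w)\ \ (1\le i\le\nu),\qquad \tfrac12-e_0,\qquad e_{k-1}^2-e_k\ \ (1\le k\le N).$$

Suppose that (2.1) is true, and let $u\in U$. If some $\varepsilon_k>0$, one of the systems (3.6) is possible. Otherwise take $c=a$, a point $w$ with $h(a,w)=0$, $e_0=\frac14$ and $e_k=e_{k-1}^2/2$. All the components are then positive. Thus $R=\emptyset$.

Suppose that (2.1) is false. Let $a$ attain the maximum $\gamma$, and choose $b$ so that every $\varepsilon_k=0$. The systems (3.6) are impossible. If all the components of the further system were nonnegative, we would have

$$\gamma\le|a-c|^2+|h(c,w)|^2\le(\nu+1)e_N\le(\nu+1)2^{-2^N},$$

which contradicts Lemma 1. Thus $(a,b)\in R$.

*4.* It is $\Sigma_2^p$-complete to decide whether the first $n$ inputs of a Boolean circuit can be fixed so that its output is always $0$ [17]. Let the circuit consist of conjunctions of literals, where a negation is written $1-x$. For binary values, Rosenberg's polynomial [14]

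$$3v+xy-2xv-2yv$$

is $0$ if $v=xy$, and at least $1$ otherwise. Sum these polynomials over the gates, add $1$ minus the output, and reduce by $x^2=x$. We obtain a quadratic polynomial $H(c,w)$ that is affine in each variable and has nonnegative integer values at binary points. The question becomes whether

$$\exists c\in\{0,1\}^n\quad\forall w\in\{0,1\}^m:\qquad H(c,w)\ge1. \tag{4.1}$$

Put $\eta:=1/(4n)$. For each $k$, take the system without unknowns whose components are $a_k-\eta$ and $b_k-\eta$. Add the system

$$P_1=P_2=\tfrac12-H(c,w)-\sum_k\big(a_k(1-c_k)+b_kc_k\big),\qquad (c,w)\in[0,1]^{n+m}.$$

All these systems are admissible.

If $a$ is a witness of (4.1), take $b=\mathbf 1-a$. Each of the first $n$ systems has a negative component. In the last one, $P_1$ attains its maximum at a binary point, where it is at most $-\frac12$. So $(a,b)\in R$.

If (4.1) is false, let $u$ make the first $n$ systems impossible. Then $\min(a_k,b_k)\le\eta$ for every $k$, so a binary $c$ makes the sum over $k$ at most $\frac14$. Choosing $w$ with $H(c,w)=0$ gives $P_1>0$. So $R=\emptyset$. □

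**Theorem 2.** For bounded instances and either cone, deciding whether $MVVI$ has a solution is $\forall\mathbb R$-complete if $\ell=1$, and $\exists\forall\mathbb R$-complete for every fixed $\ell\ge2$. For polyhedral instances it is $\Sigma_2^p$-hard for every fixed $\ell\ge2$, and $\exists\forall\mathbb R$-complete when $\ell$ is part of the input.

The lower bounds hold even if $F$ is the Jacobian of a quadratic map and $\mathcal S$ is an explicitly given cube.

**Proof.** Combine Propositions 1, 2 and 4. □

**Theorem 3.** Let $C=\mathbb R^\ell_+$. For bounded instances, deciding whether $\mathcal M=\mathcal S$ is $\forall\exists\mathbb R$-complete for every fixed $\ell\ge2$. For polyhedral instances it is $\Pi_2^p$-hard for every fixed $\ell\ge2$, and $\forall\exists\mathbb R$-complete when $\ell$ is part of the input.

The lower bounds hold even if it is known that $\emptyset\ne\mathcal S\subseteq\mathcal M$.

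**Proof.** By Propositions 1 and 4, it suffices to transform a family with $\ell\ge2$ and impossibility set $R$ into an instance such that $\emptyset\ne\mathcal S\subseteq\mathcal M$, with equality iff $R=\emptyset$. The transformation below preserves polyhedrality.

We first add two parameters $p,q\in[0,1]$. With $B$ as in Proposition 2, replace each $P^j$ by $P^j-2Bq\mathbf 1$. Add the systems with components

$$\big(z(p-z),\ z(q-z)\big),\quad z\in[0,1],\qquad\text{and}\qquad(1-p-q,\ 1-p-q).$$

The first is impossible iff $\min(p,q)=0$, and the second iff $p+q\ge1$. The new family is admissible, and its impossibility set is

$$R^+=\big(U\times\{(0,1)\}\big)\cup\big(R\times\{(1,0)\}\big).$$

Let $(K,F)$ be the instance that Proposition 2 associates with it. The affine function $\omega(x):=(1+p-q)/2$ maps $K$ into $[0,1]$ and vanishes exactly when $(p,q)=(0,1)$.

We now add a variable $s\in[0,1]$ and define

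$$K':=\Big\{(x,s):\ x\in K,\ \ s\ge0,\ \ s+\sum_jt_j\le1\Big\},$$

$$F_1'(x,s):=(F_1(x),\,s),\qquad F_2'(x,s):=(F_2(x)+s\nabla\omega,\,-\omega(x)),\qquad F_i'(x,s):=(F_i(x),\,0)\ \ (i>2).$$

The Slater point of $K$ extends to one of $K'$. For $X=(x,s)$ and $Y=(y,\sigma)$ we have

$$\begin{aligned}
F'(X)(Y-X)&=F(x)(y-x)+\big(s(\sigma-s),\ s\omega(y)-\sigma\omega(x),\ 0,\dots,0\big),\\
F'(Y)(Y-X)&=F(y)(y-x)+\big(\sigma(\sigma-s),\ s\omega(y)-\sigma\omega(x),\ 0,\dots,0\big).
\end{aligned}$$

Let $\mathcal M$ and $\mathcal S$ refer to $(K',F')$. We distinguish three cases for $Y\in K'$.

*Some $t_j$ is positive.* The two moves used in Proposition 2 are feasible in $K'$ and change neither $\omega$ nor $\sigma$. So (1.2) applies, and $Y\notin\mathcal S\cup\mathcal M$.

*All $t_j$ vanish and $\sigma>0$.* Obtain $X$ from $Y$ by setting $(p,q,s)=(0,1,0)$. Along the segment $[X,Y]$ the terms containing $F$ vanish, because the parameter components of $F$ are zero when all $\xi^j=0$. Hence $F'(Y)(Y-X)=(\sigma^2,0,\dots,0)$. At the midpoint $X'$ we get $F'(X')(Y-X')=(\sigma^2/4,0,\dots,0)$. Again $Y\notin\mathcal S\cup\mathcal M$.

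*All $t_j$ vanish and $\sigma=0$.* If $\omega(y)=0$, then $Y\in\mathcal S$ by (3.3). If $\omega(y)>0$, the point $X=(y,1)$ shows that $Y\notin\mathcal S$.

For the Minty inequality, $F'(X)(Y-X)$ is obtained by adding $(-s^2,s\omega(y),0,\dots,0)$ to $F(x)(y-x)$. In the first alternative of (3.5), the result is $\le0$ if $s=0$, and has a negative first component if $s>0$. In the second alternative it is at most the value of $P^j$, since $s\omega(y)\le1-t_j$. Thus $Y\in\mathcal M$ if its parameters lie in $R^+$. The converse follows from Proposition 2 by taking $s=0$.

Omitting the zero coordinates, we have shown that $\mathcal S=U\times\{(0,1)\}$ and $\mathcal M=R^+$. These sets coincide iff $R=\emptyset$. □

**Corollary 1.** Assume that $\exists\mathbb R\ne\forall\mathbb R$, and consider bounded instances with $C=\mathbb R^2_+$. No polynomial-time procedure associates with every instance a system of polynomial equations and inequalities whose possibility is equivalent to $\mathcal M\ne\emptyset$. The same holds with impossibility in place of possibility, and with $\mathcal M=\mathcal S$ or $\mathcal M\subseteq\mathcal S$ in place of $\mathcal M\ne\emptyset$.

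**Proof.** By Theorems 2 and 3, each of these properties is hard for both $\exists\mathbb R$ and $\forall\mathbb R$. Such a procedure would put it in one of the two classes. One class would then contain its complementary class, and the two would coincide. □

## 5 The monotone case

In this section $K=\{x:Ax\ge b\}$ is a polyhedron, possibly unbounded, and $F_i(x)=M_ix+q_i$, where $N_i:=M_i+M_i^T$ is positive semidefinite. For affine operators this is exactly the hypothesis, used in [10], that $F(x)(y-x)$ be concave in $x$ on $\mathbb R^n$. Since $F(x)(y-x)\le F(y)(y-x)$, we have $\mathcal S\subseteq\mathcal M$.

Let $y\in K$, and let $A_I$ consist of the rows of $A$ that are active at $y$. For a nonempty $J\subseteq\{1,\dots,\ell\}$, a *$J$-multiplier* at $y$ is a vector $\mu\in\mathbb R^\ell$ such that, for some $\lambda\ge0$ and some vectors $v_i$,

$$\mu_i\ge0\ \ (i\in J),\qquad \sum_{i\in J}\mu_i=1,\qquad F_\mu(y)=A_I^T\lambda+\sum_{i\notin J}N_iv_i. \tag{5.1}$$

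For $J=\{1,\dots,\ell\}$ we simply say *multiplier*. This means that $\mu\in\Delta$ and $\langle F_\mu(y),x-y\rangle\ge0$ on $K$.

The next lemma is the quadratic case of the classical reduction of convex programs without constraint qualification [3, 5]. We include its short proof.

**Lemma 3.** For the open cone, $y\in\mathcal M$ iff there is a multiplier at $y$. For the closed cone, $y\in\mathcal M$ iff there are sets

$$\{1,\dots,\ell\}=J_1\supsetneq J_2\supsetneq\dots\supsetneq J_{r+1}=\emptyset$$

and, for $k\le r$, a $J_k$-multiplier at $y$ that is positive on $J_k\setminus J_{k+1}$.

**Proof.** For $d=x-y$ we have

$$\langle F_i(x),d\rangle=\langle F_i(y),d\rangle+\tfrac12\langle N_id,d\rangle .$$

Let $y\in\mathcal M$ for the closed cone, and let $J\ne\emptyset$. The system

$$A_Id\ge0,\qquad\langle F_i(y),d\rangle<0\ \ (i\in J),\qquad \langle F_i(y),d\rangle=0,\ \ N_id=0\ \ (i\notin J)$$

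is impossible, since a small multiple of a solution would give a solution of (1.1). Motzkin's theorem of the alternative yields a $J$-multiplier. Starting from the full set and repeatedly removing the indices with positive weight, we obtain the required chain.

Conversely, let a chain be given, and let $x\in K$ satisfy $F(x)d\le0$. Then $\langle F_i(y),d\rangle\le-\frac12\langle N_id,d\rangle\le0$ for all $i$. Suppose that $\langle F_i(y),d\rangle=0$ and $N_id=0$ for $i\notin J_k$; this is vacuous for $k=1$. Multiplying (5.1) by $d$ gives $\sum_{i\in J_k}\mu_i\langle F_i(y),d\rangle\ge0$. So the same equalities hold for $i\notin J_{k+1}$. By induction $F(x)d=0$, and hence $y\in\mathcal M$.

For the open cone, necessity follows as above with $J$ the full set. Conversely, a multiplier gives $\langle F_\mu(x),x-y\rangle\ge0$ on $K$, which excludes (1.1). □

In particular, for either cone, a multiplier is necessary for $y\in\mathcal M$, and a strictly positive multiplier is sufficient.

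**Lemma 4.** Consider the bilinear systems

$$\sum_{i=1}^\ell\mu_i(G_iu-g_i)=0,\qquad\mu\in\Delta,\quad u\in U, \tag{5.2}$$

where $U$ is a polytope. Deciding their possibility is NP-hard for $\ell=2$, and $\exists\mathbb R$-hard when $\ell$ is part of the input. This holds even for systems in which every solution has $\mu>0$.

**Proof.** For $\ell=2$ we use the device of Pardalos–Vavasis [12] and Matsui [11]. Given a formula in conjunctive normal form, let $V\subseteq[0,1]^n$ be the polytope on which the literals of each clause have sum at least $1$. Its binary points are the satisfying assignments. Let $U$ consist of the pairs $(a,w)$ with $a\in V$ and

$$\max(0,a_j+a_k-1)\le w_{jk}\le\min(a_j,a_k),\qquad j<k.$$

Put $c_k:=6^{k-n-1}$ and

$$\tau:=\sum_kc_ka_k\in[0,\tfrac15],\qquad W:=\sum_kc_k^2a_k+2\sum_{j<k}c_jc_kw_{jk}.$$

With $\delta_k:=\min(a_k,1-a_k)$, we have $a_k(1-a_k)\ge\delta_k/2$ and $|w_{jk}-a_ja_k|\le\delta_k$. Since $\sum_{j<k}c_j\le c_k/5$, it follows that

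$$W-\tau^2\ge\Big(\frac12-\frac25\Big)\sum_kc_k^2\delta_k .$$

For binary $a$ we have $w_{jk}=a_ja_k$. Therefore $W=\tau^2$ iff $a$ is binary. The equations

$$(\mu_1+\mu_2)\tau=\mu_1-\mu_2,\qquad(\mu_1-\mu_2)\tau=(\mu_1+\mu_2)W$$

have the form (5.2). They are solvable iff the formula is satisfiable, and the first one forces $\mu>0$.

For the second assertion, start from a quadratic system $h(w)=0$, $w\in U:=[0,1]^m$. Take weights $\mu_0,\dots,\mu_m$ and the equations $\mu_k=(1+w_k)\mu_0$, $k\ge1$, which force $\mu>0$. Multiply $h$ by $\mu_0$ and replace each term $\mu_0w_kw_j$ by $(\mu_k-\mu_0)w_j$. The resulting system has the form (5.2) and is possible iff $h$ has a zero in $U$. □

**Theorem 4.** Consider monotone affine operators on polyhedra.

1. For either cone, deciding whether $\mathcal M\ne\emptyset$ is NP-complete for every fixed $\ell\ge2$, and $\exists\mathbb R$-complete when $\ell$ is part of the input.
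2. For the closed cone, deciding whether $\mathcal M=\mathcal S$ is coNP-complete for every fixed $\ell\ge2$, and $\forall\mathbb R$-complete when $\ell$ is part of the input. The lower bounds hold even on polytopes.

**Proof.** *Upper bounds.* Guess a set $I$ of rows, to be satisfied with equality at $y$, and the sets $J_k$. Lemma 3 then expresses $y\in\mathcal M$ by a polynomial system of polynomial size. The condition $y\notin\mathcal S$ is also existential. Since $\mathcal S\subseteq\mathcal M$, both $\mathcal M\ne\emptyset$ and $\mathcal M\ne\mathcal S$ are in $\exists\mathbb R$.

Now fix $\ell$. Regard the at most $\ell^2$ entries of the multipliers as parameters. The system for $y\in\mathcal M$ is linear in the remaining unknowns.

The condition $y\notin\mathcal S$ can be put in the same form. The tangent cone of $K$ at $y$ is generated by rational vectors of polynomial length [16, Chapter 10]. Apply Carathéodory's theorem to their images under $F(y)$. If $y\notin\mathcal S$, a direction that shows this can thus be taken as $d=\sum_{k=1}^\ell\alpha_kd^k$, where the $d^k$ are generators. Guess the $d^k$, treat $\alpha$ and a number $\eta>0$ as further parameters, and require

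$$y+d\in K,\qquad F(y)d\le0,\qquad\langle\mathbf 1,F(y)d\rangle\le-\eta .$$

In both problems we reach a linear system whose coefficients are affine in a fixed number of parameters, which are subject to linear conditions. Write it in standard form. If it is possible for some value of the parameters, it has a basic solution, and we guess the corresponding nonsingular submatrix. Cramer's rule turns the feasibility of this basic solution into sign conditions on polynomials in the parameters.

Since the number of parameters is fixed, these polynomials can be computed in polynomial time, and the sign conditions can be decided in polynomial time [2, Chapter 13]. So both $\mathcal M\ne\emptyset$ and $\mathcal M\ne\mathcal S$ are in NP.

Repeating a criterion changes neither solution set. For fixed $\ell$ it therefore suffices to prove the lower bounds with $\ell=2$.

*Lower bounds in 1.* Take a system (5.2) from Lemma 4, with $m$ equations. Put

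$$K:=U\times\mathbb R^m,\qquad F_i(u,v):=(-G_i^Tv,\ G_iu-g_i).$$

The linear parts are skew-symmetric, so the operators are monotone. If $(\mu,u)$ solves (5.2), then $\mu>0$ and $F_\mu(u,0)=0$, so $(u,0)\in\mathcal M$. Conversely, a point $(u,v)\in\mathcal M$ has a multiplier $\mu$. As $v$ is unconstrained, $(\mu,u)$ solves (5.2).

*Lower bounds in 2.* We use two constructions. In both, one variable is $s\in[0,1]$, and the last criterion is the gradient of $-s$. Every other criterion satisfies

$$\langle F_i(y+d),d\rangle=\langle F_i(y),d\rangle+d_s^2, \tag{5.3}$$

where $d_s$ is the $s$-component of $d$.

In this situation, let $y\in\mathcal M\setminus\mathcal S$. Choose $d$ with $y+d\in K$ and $0\ne F(y)d\le0$. The last criterion gives $d_s\ge0$. If $d_s=0$, then (5.3) contradicts $y\in\mathcal M$. So $d_s>0$. A multiplier $\mu$ at $y$ satisfies $\langle F_\mu(y),d\rangle\ge0$, and hence

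$$d_s>0,\qquad\langle F_\mu(y),d\rangle=0,\qquad\text{the last criterion has weight }0. \tag{5.4}$$

For $\ell=2$, let $V$ be the clause polytope in the proof of Lemma 4. Put

$$K:=\{(a,z,s):\ a\in V,\ \ 0\le z_k\le s\le1\ \ \forall k\},\qquad p(a,z,s):=\sum_k\big(a_k(s-z_k)+(1-a_k)z_k\big),$$

$$F_1:=(-\nabla_ap,\ \nabla_zp,\ \partial_sp+s),\qquad F_2:=(0,0,-1).$$

Note that $p\ge0$ on $K$. For $y=(a,0,0)$ and $x=(a',z,s)$ in $K$,

$$F(y)(x-y)=\big(p(a,z,s),\,-s\big),\qquad F(x)(x-y)=\big(p(a,z,s)+s^2,\,-s\big).$$

Thus $y\in\mathcal M$. Moreover, $y\notin\mathcal S$ iff $p(a,z,s)=0$ for some feasible $(z,s)$ with $s>0$, that is, iff $a$ is binary.

Conversely, let $y=(a,z,s)\in\mathcal M\setminus\mathcal S$. By (5.4) its multiplier is $(1,0)$. Testing it at $x=(a,0,0)$ gives $-p(a,z,s)-s^2\ge0$. So $s=0$ and $z=0$, and $a$ is binary by the above. Hence $\mathcal M=\mathcal S$ iff the formula is unsatisfiable.

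For variable $\ell$, take a system (5.2) from Lemma 4. Append the negative of each row, so that the system is equivalent to the $m$ inequalities $\sum_i\mu_i(G_iu-g_i)\ge0$. On $K:=U\times[0,1]^m\times[0,1]$, define $F_{\ell+1}:=(0,0,-1)$ and

$$F_i(u,v,s):=\big(-G_i^Tv,\ \ G_iu-g_i-s\mathbf 1,\ \ s+\langle\mathbf 1,v\rangle\big),\qquad i\le\ell .$$

Suppose that $(\mu,u)$ solves the system, and let $y=(u,0,0)$. The point $(u,0,1)$ shows that $y\notin\mathcal S$. For $x=(u',v,s)\in K$, (5.3) gives $\langle F_\mu(x),x-y\rangle\ge s^2$. Since $\mu>0$, the inequality $F(x)(x-y)\le0$ forces $s=0$ and $F(x)(x-y)=0$. So $y\in\mathcal M$.

Conversely, let $y=(u,v,s)\in\mathcal M\setminus\mathcal S$, and take $d$ and $\mu$ as in (5.4). Since $K$ is a product, the $(u,v)$-part of $\langle F_\mu(y),d\rangle$ is nonnegative. Hence $(s+\langle\mathbf 1,v\rangle)d_s\le0$, which gives $s=0$ and $v=0$. Varying $v$ now yields $\sum_{i\le\ell}\mu_i(G_iu-g_i)\ge0$. Therefore $\mathcal M=\mathcal S$ iff (5.2) is impossible. □

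**Remark 2.** The lower bounds in part 1 need unbounded polyhedra. On a nonempty polytope, the scalar inequality for $F_\mu$ has a solution for every $\mu>0$, and this solution belongs to $\mathcal M$.

**Remark 3.** For non-monotone operators on polytopes with fixed $\ell\ge2$, Theorems 2 and 3 give hardness for $\Sigma_2^p$ and $\Pi_2^p$, while Proposition 1 gives membership in $\exists\forall\mathbb R$ and $\forall\exists\mathbb R$. We have not determined the exact complexity in this case.

## References

[1] ANAGNOSTIDES I., FARINA G., SANDHOLM T. and ZHANG B.H., "A Polynomial-Time Algorithm for Variational Inequalities under the Minty Condition". arXiv:2504.03432, 2025.

[2] BASU S., POLLACK R. and ROY M.-F., "Algorithms in Real Algebraic Geometry". 2nd ed., Springer, Berlin, 2006.

[3] BEN-ISRAEL A., BEN-TAL A. and CHARNES A., "Necessary and Sufficient Conditions for a Pareto Optimum in Convex Programming". Econometrica, Vol. 45, 1977, pp. 811-820.

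[4] BOCHNAK J., COSTE M. and ROY M.-F., "Real Algebraic Geometry". Springer, Berlin, 1998.

[5] BORWEIN J.M. and WOLKOWICZ H., "Regularizing the Abstract Convex Program". J. Math. Anal. Appl., Vol. 83, 1981, pp. 495-530.

[6] FACCHINEI F. and PANG J.-S., "Finite-Dimensional Variational Inequalities and Complementarity Problems". Springer, New York, 2003.

[7] GIANNESSI F., "Theorems of the Alternative, Quadratic Programs and Complementarity Problems". In "Variational Inequalities and Complementarity Problems", R.W. Cottle, F. Giannessi and J.-L. Lions Eds., Wiley, New York, 1980, pp. 151-186.

[8] GIANNESSI F., "On Minty Variational Principle". In "New Trends in Mathematical Programming", F. Giannessi, S. Komlósi and T. Rapcsák Eds., Kluwer, 1998, pp. 93-99.

[9] JUNGEBLUT P., KLEIST L. and MILTZOW T., "The Complexity of the Hausdorff Distance". Discrete Comput. Geom., Vol. 71, 2024, pp. 177-213.

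[10] MASTROENI G., "On Minty Vector Variational Inequality". In "Vector Variational Inequalities and Vector Equilibria", F. Giannessi Ed., Kluwer, Dordrecht, 2000, pp. 351-361.

[11] MATSUI T., "NP-Hardness of Linear Multiplicative Programming and Related Problems". J. Global Optim., Vol. 9, 1996, pp. 113-119.

[12] PARDALOS P.M. and VAVASIS S.A., "Quadratic Programming with One Negative Eigenvalue is NP-Hard". J. Global Optim., Vol. 1, 1991, pp. 15-22.

[13] ROCKAFELLAR R.T., "Convex Analysis". Princeton University Press, Princeton, 1970. (General reference for the theorems of Helly, Carathéodory and Kuhn–Tucker, and for the minimax theorem.)

[14] ROSENBERG I.G., "Reduction of Bivalent Maximization to the Quadratic Case". Cahiers Centre Études Rech. Opér., Vol. 17, 1975, pp. 71-74.

[15] SCHAEFER M. and ŠTEFANKOVIČ D., "Beyond the Existential Theory of the Reals". Theory Comput. Syst., Vol. 68, 2024, pp. 195-226.

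[16] SCHRIJVER A., "Theory of Linear and Integer Programming". Wiley, Chichester, 1986.

[17] STOCKMEYER L.J., "The Polynomial-Time Hierarchy". Theoret. Comput. Sci., Vol. 3, 1976, pp. 1-22.

[18] YEN N.D. and YAO J.-C., "Monotone Affine Vector Variational Inequalities". Optimization, Vol. 60, 2011, pp. 53-68.
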